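# Beyond Bounded Treewidth: Tree Sparsifiers for Directed Steiner Problems on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Directed Group Steiner Tree (DGST) problem, the input is an n-vertex digraph with nonnegative arc costs, a root, and k groups of vertices. One seeks a cheapest subgraph in which the root reaches every group. Directed Steiner Tree (DST) and Node-Weighted Group Steiner Tree (NW-GST) are special cases. Metric-tree embedding does not apply to these problems. Polynomial-time polylogarithmic approximations are known for NW-GST on graphs of bounded treewidth [Chalermsook et al., SODA'17] and for DST on planar digraphs [Friggstad and Mousavi, ICALP'23]. The latter work leaves minor-free digraphs open.

In this paper, we show that every digraph whose underlying graph has no $K_h$ minor has a polynomial-size tree sparsifier of distortion $O(h^2\log^2 n)$. On such graphs, this gives randomized approximation ratios $O(h^2\log^4 k)$ for DST and $O(h^2\log^3 n\log k)$ for DGST and NW-GST. The running time is a polynomial that does not depend on h. On the same graphs, we obtain a poly(h, log n) approximation for Directed Steiner Forest and a poly(h, log n) bound on the integrality gap of the flow relaxation of DST. We also prove that sparsifiers of this kind and of fixed polynomial size need distortion $\Omega(\sqrt h)$. The main tool is a directed path separator whose two sides may overlap.

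## 1 Introduction

In the *Directed Group Steiner Tree* (DGST) problem, we are given a digraph $G=(V,E)$ on n vertices with costs $c:E\to\mathbb R_{\ge0}$, a root r, and groups $S_1,\dots,S_k\subseteq V$. We want a minimum-cost subgraph containing a path from r to each group. If the groups are singletons, this is *Directed Steiner Tree* (DST). The undirected *Node-Weighted Group Steiner Tree* (NW-GST) problem is also a special case: replace each edge by two opposite arcs, and charge each arc the weight of its head.

The undirected edge-weighted problem is now well understood. After the work of Garg, Konjevod and Ravi [14], the ratio has recently come down to $O(\log^2k)$ [3], which nearly matches the hardness on trees [16]. Directions and node weights change the picture. The known algorithms give ratio $O(k^\epsilon)$ in polynomial time, and need quasi-polynomial time for a polylogarithmic ratio [6, 15]. A recent preprint gives superpolylogarithmic hardness for both DST and NW-GST [20]. It is therefore natural to ask which graphs admit polylogarithmic approximations in polynomial time.

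**Previous Techniques and Barriers.** Two approaches succeed on restricted graphs. Chalermsook, Das, Laekhanukit and Vaz [4] introduced *GST-tree-sparsifiers*: large trees, with many copies of each vertex, that preserve the cost of Steiner trees. By unfolding a dynamic program, they approximate NW-GST within $O(\log n\log k)$ in time $n^{\tilde O(w^2)}$ on graphs of treewidth w. The exponent was later reduced to $O(w\log w)$ [5]. This is polynomial only for bounded treewidth, that is, in the absence of large grid minors.

The second approach is due to Friggstad and Mousavi [13], who approximate planar DST within $O(\log k)$. They buy a balanced separator made of a few shortest directed paths, and recurse. Chekuri, Jain, Kulkarni, Zheng and Zhu [10] turned this recursion into a tree embedding for planar digraphs. Friggstad and Mousavi ask about an extension to minor-free graphs.

**The Separator Barrier.** Such separators do not exist in minor-free digraphs. Take a square grid, direct every edge from its black end to its white end, and add a root with an arc to every vertex. This graph has no $K_6$ minor. Each directed path contains at most two grid vertices, so a balanced separator needs $\Omega(\sqrt n)$ paths.

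### 1.1 Our Contributions.

We show that excluding a clique minor suffices for a good sparsifier. A digraph is *$K_h$-minor-free* if its underlying undirected graph is.

Given a set Q of *terminals*, our sparsifier is a rooted tree whose edges stand for sets of arcs. Some of its leaves are copies of terminals. Buying the path to a copy connects r to that terminal, and every subgraph of G can be simulated by a subtree that costs at most α times as much. We call α the *distortion*. The formal definition is in Section 3.

**Theorem 1.1.** *Given a rooted $K_h$-minor-free digraph with nonnegative arc costs and $q\ge2$ terminals, one can construct a tree sparsifier of distortion $O(h^2\log^2q)$, height $O(\log q)$ and size $n^{O(1)}$ in deterministic polynomial time. The algorithm need not know h, and all hidden constants are absolute.*

**Corollary 1.1.** *On $K_h$-minor-free graphs, there are randomized polynomial-time algorithms with approximation ratio $O(h^2\log^3n\log k)$ for DGST and NW-GST, and $O(h^2\log^4k)$ for DST.*

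To our knowledge, this is the first polynomial-time polylogarithmic approximation for DST on all proper minor-closed classes. The ratio remains polylogarithmic when h is polylogarithmic in n. On bounded-treewidth graphs and on planar graphs, the earlier algorithms [4, 10, 13] have fewer logarithmic factors.

The technique also handles problems without a root. In *Directed Group Steiner Forest*, we are given pairs $(S_i,S_i')$ of vertex sets, for $i=1,\dots,k$, and need a path from $S_i$ to $S_i'$ for each i. The singleton case is Directed Steiner Forest. It is Label-Cover-hard in general [12] and has a polylogarithmic approximation on planar digraphs [9].

**Theorem 1.2.** *Directed Group Steiner Forest on $K_h$-minor-free digraphs has a randomized polynomial-time $O(h^4\log^8n\log^2k)$-approximation.*

The flow relaxation of DST has polynomial integrality gap in general [17], and gap $O(\log^2 k)$ on planar digraphs [10].

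**Theorem 1.3.** *On $K_h$-minor-free digraphs, the flow relaxation of DST has integrality gap $O(h^2\log^4n\log k)$.*

Finally, the polynomial dependence on h in Theorem 1.1 cannot be avoided.

**Theorem 1.4.** *Let p be a prime, and let s, L be integers with $2\le s\le p$ and $L\ge s$. There is a node-weighted undirected instance with $n\le p^{3L}$ vertices and treewidth at most $p^2+1$ on which every tree sparsifier (in the sense of Definition 1) of distortion at most $p/(2s)$ has at least $n^{(s-2)/6}$ nodes.*

These graphs are $K_h$-minor-free for $h=p^2+3$. So for any constant C, size $n^C$ forces distortion $\Omega(\sqrt h/C)$. With $L=s$, the value h is polynomial in n, so this loss cannot be absorbed by logarithmic factors. Theorem 1.4 is a statement about sparsifiers, not a hardness result. We leave open the correct exponent of h, which lies between 1/2 and 2.

### 1.2 Overview of Our Techniques.

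Suppose that the optimum costs at most Δ. After deleting the vertices farther than Δ from the root, we can buy any directed path of cost at most Δ, and connect it to the root, for 2Δ. We can afford polylogarithmically many such paths. As the grid shows, they need not disconnect the graph.

However, the recursion only has to separate the *solution*. We look for two overlapping sides, each with at most three quarters of the terminals, such that every arborescence of depth at most Δ that avoids the bought paths lies entirely in one side. Each remaining component of the optimum is then sent to a single side, so none of its cost is duplicated. The overlap only creates extra copies of terminals, which a sparsifier allows.

To find the sides, call two vertices close if some vertex reaches both within cost Δ. We grow balls with respect to this relation. If a ball has a light boundary, we cut there and place the boundary in both sides. Otherwise, any two remaining vertices are joined by logarithmically many cheap directed paths of alternating directions. From these we build one more branch set of a clique minor. At most $h-1$ branch sets can coexist, and they form the separator.

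The alternation between cutting and building a minor comes from the undirected separator algorithms of Alon, Seymour and Thomas [2] and Plotkin, Rao and Smith [18]. Layering a digraph by alternating reachability is due to Thorup [19], who used it for planar digraphs. The recursion on budgets follows [10, 13]. Our contribution is the separator with overlap, which lets these ideas work together. It does not use the graph minor structure theorem.

### 1.3 Further related work.

Demaine, Hajiaghayi and Klein [11] gave a constant approximation for undirected node-weighted Steiner tree, without groups, on minor-free graphs. Our proof of Theorem 1.2 uses the junction argument that Chekuri and Jain [9] developed for a single directed path. Our proof of Theorem 1.3 follows the plan of the planar bound in [10].

## 2 Preliminaries

We assume $k\ge2$ and that there are no parallel arcs. Paths are directed. The words *neighbor*, *adjacent* and *connected* refer to the underlying undirected graph.

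**Trees and Forks.** Let $\Delta\in[0,\infty]$. A *Δ-tree* is an out-arborescence in G in which every path from its root costs at most Δ. A *Δ-fork* is a pair of paths with a common first vertex, each of cost at most Δ. The common vertex is the *source*, and the two last vertices are the *tips*. Either path may be a single vertex. We use two immediate facts:

- Every connected subgraph of a Δ-tree is a Δ-tree.
- Any two vertices of a Δ-tree are the tips of a Δ-fork inside it.

**Algorithms for Undirected Graphs.** We use the following results.

**Theorem 2.1** ([14]; see [4, Section 4] for this form). *Edge-weighted Group Steiner Tree with k groups, on a rooted tree of height H, has a randomized polynomial-time $O(H\log k)$-approximation.*

**Theorem 2.2** ([8]). *Given an edge-weighted undirected graph on $n'$ vertices and k pairs of disjoint vertex sets, the cheapest subgraph that connects the two sets of every pair can be approximated within $O(\log^2n'\log^2k)$ in randomized polynomial time.*

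## 3 Constructing the sparsifiers

**Definition 1.** A *tree sparsifier* of distortion α for $(G,c,r,Q)$ is a rooted tree $\hat T$ in which each edge f has a label $A_f\subseteq E$ and cost $c(A_f)$, and some leaves are marked as *copies* of terminals. It must satisfy:

- **(Soundness)** If a leaf is a copy of v, then the labels on its path to the root together contain a path from r to v.
- **(Completeness)** For every subgraph $H\subseteq G$, some subtree of $\hat T$ containing the root costs at most $\alpha\,c(H)$ and contains a copy of every terminal that r reaches in H.

Unlike the sparsifiers of [4], these trees carry no degree constraints.

### 3.1 Separators with overlap.

All our upper bounds rest on the following lemma.

**Lemma 3.1 (Separator Lemma).** *Let G be a $K_h$-minor-free digraph with nonnegative integer vertex weights w of total $W\ge1$. Let $\Delta\in[0,\infty]$ and $0<\eta\le1/5$. In polynomial time one can find $Z,U_1,U_2\subseteq V$ with $U_1\cup U_2=V\setminus Z$ such that:*

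1. *Z is the vertex set of a union of $O(h^2\eta^{-1}\log 2W)$ Δ-forks.*
2. *$w(U_1),w(U_2)\le3W/4$ and $w(U_1\cap U_2)\le\eta W$.*
3. *Every Δ-tree that avoids Z lies inside $U_1$ or inside $U_2$.*

We begin with a ball-growing step. For $X\subseteq R\subseteq V$, let $\Gamma_R(X)$ be the set of all u such that u and some vertex of X are the tips of a Δ-fork in $G[R]$. The underlying relation is reflexive and symmetric, and it can be computed from the distances in $G[R]$. Put
$$\rho=\lfloor2\log_{1+\eta}W\rfloor+3 .$$

**Claim 1.** *Let $v\in R$. Either*

*(a) applying $\Gamma_R$ to $\{v\}$ a total of ρ times gives all of R, or*

*(b) one can find a nonempty $X\subseteq R$ with $w(X)\le w(R)/2$ and $w(\Gamma_R(X)\setminus X)\le\eta\,w(X)$.*

*Proof.* Let $I_0=\{v\}$ and $I_{j+1}=\Gamma_R(I_j)$, and suppose $I_\rho\ne R$. For $0\le j<\rho$, define
$$L_j=I_{j+1}\setminus I_j,\qquad O_j=R\setminus I_{j+1}.$$
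The sets $I_j$ and $O_j$ are disjoint and nonempty. We have $\Gamma_R(I_j)\setminus I_j=L_j$ and, by symmetry, $\Gamma_R(O_j)\setminus O_j\subseteq L_j$. If $w(L_j)\le\eta\min\{w(I_j),w(O_j)\}$ for some j, then the lighter of $I_j$ and $O_j$ satisfies (b).

Otherwise, every $L_j$ has weight at least 1. So for $1\le j\le\rho-2$, both $I_j$ and $O_j$ have weight at least 1. Moreover, for each such j,
$$w(I_{j+1})>(1+\eta)\,w(I_j)\quad\text{or}\quad w(O_{j-1})>(1+\eta)\,w(O_j).$$
Both weight sequences are monotone and bounded by W. Hence each alternative holds for at most $\log_{1+\eta}W$ of these indices. This gives $\rho-2\le2\log_{1+\eta}W$, a contradiction. ∎

*Proof of Lemma 3.1.* We maintain a *region* R, a family $\mathcal B$ of *branch sets*, and a *margin* M. Initially $R=V$, and $\mathcal B$ and M are empty. While $w(R)>3W/4$, we do the following.

- *Discard* from $\mathcal B$ every set that has no neighbor in R. Its vertices do not return to R. Then apply Claim 1 to any $v\in R$.
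- In case (a), choose a neighbor in R of each set in $\mathcal B$. Join each chosen neighbor to v by a chain of at most ρ forks of $G[R]$, in which consecutive forks share a tip. Let Y consist of v and the vertices of these forks. Add Y to $\mathcal B$ and remove it from R.
- In case (b), add $\Gamma_R(X)\setminus X$ to M, and remove X from R. We say that X is *carved*. The vertices added to M stay in R.

Each iteration shrinks R, so there are at most n iterations. At the end, let Z be the union of the sets in $\mathcal B$. Let $C=V\setminus(R\cup Z)$, which is the union of the discarded and the carved sets. Output
$$U_1=R,\qquad U_2=(C\cup M)\setminus Z .$$
Clearly $U_1\cup U_2=V\setminus Z$.

*Property 1.* A new branch set is connected, is disjoint from the current ones, and is adjacent to all of them. So $\mathcal B$ is always a model of a clique minor, and $|\mathcal B|<h$. Each branch set consists of at most $h\rho$ forks. Thus Z consists of at most $h^2\rho$ forks.

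*Property 2.* The stopping rule gives $w(U_1)\le3W/4$. Before the last iteration, the weight outside R is some $x<W/4$. The last iteration removes from R either a part of Z or a set of weight at most $(W-x)/2$. Hence
$$w(C)\le x+(W-x)/2\le5W/8 .$$
The carved sets are disjoint subsets of C, so $w(M)\le\eta\,w(C)$. Therefore $w(U_2)\le\frac65\cdot\frac58W=\frac34W$. Also $U_1\cap U_2\subseteq M$, which has weight at most $\eta W$.

*Property 3.* Let T be a Δ-tree that avoids Z and is not contained in the final region R. Its vertices outside R belong to C. It suffices to show that each vertex u of T in R belongs to M.

Let $T'$ be the maximal connected subgraph of T that contains u and lies in R. Some vertex $y\notin R$ is adjacent to $T'$ in T. Regions only shrink, so a discarded set has no neighbor in the final region. Thus y is not in a discarded set. Since $y\notin Z$, it belongs to a carved set X.

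Let $R'$ be the region just before X was carved. Then $T'$ together with y is a Δ-tree in $G[R']$. So u and y are the tips of a Δ-fork in $G[R']$, and $u\in\Gamma_{R'}(X)\setminus X\subseteq M$. ∎

### 3.2 The gadgets.

We apply Lemma 3.1 with $\eta=1/5$, with weight 1 on terminals and weight 0 elsewhere. Let $N=O(h^2\log q)$ bound the number of forks that it returns.

Fix an *initial budget* $\Delta_0\ge0$. A *subproblem* is a triple $(U,F,\Delta)$, where U and F are disjoint vertex sets. The set F holds vertices that have already been reached. An *(F,U)-path* is a path that starts in F and has all its other vertices in U. Let $U^\circ$ be the set of vertices of U at which some (F,U)-path of cost at most Δ ends.

The gadget of $(U,F,\Delta)$ has a top node with the following children.

- **Direct leaves.** For each terminal $v\in U^\circ$, there is a copy of v. Its edge is labeled with a cheapest (F,U)-path to v.
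- **Halving child.** If $\Delta>\Delta_0/q$, there is a child $(U,F,\Delta/2)$, whose edge has an empty label.
- **Separator child.** If $U^\circ$ contains a terminal, apply Lemma 3.1 to $G[U^\circ]$ and Δ, obtaining $Z,U_1,U_2$. Create a child whose edge is labeled with all the forks of Z, together with a cheapest (F,U)-path to the source of each fork. This edge costs at most $3N\Delta$. Below this child, attach with empty labels a copy of each terminal in Z and the subproblems $(U_1,F\cup Z,\Delta)$ and $(U_2,F\cup Z,\Delta)$.

### 3.3 Gluing the gadgets.

The initial budgets are 0 and the numbers $2^jc(e)$, for $e\in E$ and $0\le j\le\lceil\log_2n\rceil$. For each initial budget $\Delta_0$, we attach the subproblem $(V\setminus\{r\},\{r\},\Delta_0)$ to the root of $\hat T$ with an empty label. We then replace each subproblem by its gadget, recursively. If $r\in Q$, we also attach a copy of r to the root with an empty label.

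**Proposition 3.1.** *$\hat T$ has height $O(\log q)$ and size $n^{O(1)}$, and it can be built in polynomial time.*

*Proof.* A path from the root takes at most $\lceil\log_2q\rceil$ halving edges. Each separator step multiplies the number of terminals in U by at most 3/4, so there are at most $\log_{4/3}q+1$ such steps. A gadget has $O(q)$ nodes and creates at most three subproblems. Hence each of the $O(n^2\log n)$ initial budgets contributes $q^{O(1)}$ nodes. Each gadget takes polynomial time to build. ∎

### 3.4 Completeness.

Fix $H\subseteq G$. Let $T\subseteq H$ be an arborescence rooted at r that spans all vertices reachable from r in H. For $X\subseteq V(T)\setminus\{r\}$, let $c_T(X)$ be the total cost of the arcs of T whose heads are in X.

We say that X *fits* $(U,F,\Delta)$ if $X\subseteq U$, every vertex of X has its parent in $X\cup F$, and $c_T(X)\le\Delta$. In this case, following parents shows that $X\subseteq U^\circ$.

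**Lemma 3.2.** *Suppose that X fits a subproblem $(U,F,\Delta)$ with initial budget $\Delta_0$, and that $|U\cap Q|<(4/3)^d$ for an integer $d\ge0$. Then some subtree rooted at this subproblem contains a copy of every terminal in X and costs at most*
$$6Nd\cdot c_T(X)+|X\cap Q|\,\Delta_0/q .$$

*Proof.* We use induction on d. There is nothing to prove if X has no terminal, which covers $d=0$.

Follow halving edges as long as they exist and X still fits. These edges cost nothing. When we stop, the current budget satisfies $\Delta\le\Delta_0/q$ or $\Delta<2c_T(X)$.

In the first case, take the direct leaf of each terminal in X. Each costs at most $\Delta_0/q$.

In the second case, take the separator edge, which costs at most $6N\,c_T(X)$. The terminals in $X\cap Z$ then have copies at no further cost. Each component of $T[X\setminus Z]$ is a Δ-tree in $G[U^\circ]$ that avoids Z. By Lemma 3.1, it lies inside $U_1$ or inside $U_2$, and we assign it to one side that contains it. This partitions $X\setminus Z$ into $X_1\subseteq U_1$ and $X_2\subseteq U_2$, with
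$$c_T(X_1)+c_T(X_2)\le c_T(X).$$
The parent of a vertex of $X_i$ lies in the same component or in $F\cup Z$. So $X_i$ fits $(U_i,F\cup Z,\Delta)$. Moreover, $|U_i\cap Q|<(4/3)^{d-1}$. Adding the two bounds from the induction hypothesis to the cost of the separator edge proves the lemma. ∎

Some initial budget satisfies $c(T)\le\Delta_0\le2c(T)$. Indeed, if $c(T)>0$ and e is the most expensive arc of T, then $c(e)\le c(T)\le n\,c(e)$. Apply Lemma 3.2 to this budget, with $X=V(T)\setminus\{r\}$ and $d=\lfloor\log_{4/3}q\rfloor+1$. The resulting subtree costs at most
$$(6Nd+2)\,c(T)=O(h^2\log^2q)\,c(H).$$

### 3.5 Soundness.

We claim that the labels above any subproblem $(U,F,\Delta)$ contain a path from r to every vertex of F. Initially $F=\{r\}$, and a halving edge does not change F. The label of a separator edge contains all the forks of Z and a path from F to each of their sources, so it makes all of Z reachable. This proves the claim.

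Every copy of a terminal other than r either belongs to such a set Z or is attached by a path from F. Hence $\hat T$ is sound, and Theorem 1.1 follows. ∎

## 4 Solving Steiner problems via the sparsifiers

### 4.1 Rooted problems.

*Proof of Corollary 1.1.* Let Q be the union of the groups. The case $|Q|=1$ is a shortest path problem. Otherwise, build $\hat T$, and let $\hat S_i$ consist of all copies of vertices of $S_i$.

By completeness, this Group Steiner Tree instance has a solution of cost $O(h^2\log^2q)\cdot\mathrm{opt}$. Theorem 2.1 finds a solution within a further factor $O(\log q\log k)$. By soundness, the union of its labels is feasible in G, and this union costs no more than the subtree. Finally, $q\le n$ always, and $q\le k$ for DST.

For NW-GST, the reduction in Section 1 preserves the underlying graph. The cost of an arborescence equals the weight of its vertices other than r, so the ratio is preserved. ∎

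With $Q=V$, the sparsifier does not depend on the groups. It can therefore also be combined with online algorithms on trees, such as that of [1].

### 4.2 A hierarchy with small total overlap.

For Theorems 1.2 and 1.3, we take η small enough that the overlap stays small over the whole recursion.

Let $z_v\ge0$, for $v\in V$, have sum $z>0$, and write $z(U)=\sum_{v\in U}z_v$. Let w be positive integer weights with
$$w(v)\ge nz_v/z\quad\text{for all }v,\qquad w(V)\le4n. \tag{1}$$
Put $D=\lceil\log_{4/3}4n\rceil+1$ and $\eta=1/(20D)$.

A *hierarchy* starts from one subset of V, called the *piece* of depth 0. For each nonempty piece, we may first delete some vertices. If any remain, we apply Lemma 3.1 to the subgraph they induce, with the weights w, this η, and any Δ. The two sides become pieces of the next depth.

**Lemma 4.1.** *In any hierarchy:*

1. *Every nonempty piece has depth less than D.*
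2. *Every separator consists of at most $N'=O(h^2\log^2n)$ forks.*
3. *The sum of $z(U)$ over all pieces U is at most $5Dz$.*
4. *The overlaps $U_1\cap U_2$ have total weight at most $n/4$.*

*Proof.* A piece of depth i has weight at most $(3/4)^i\cdot4n$, and a nonempty piece has weight at least 1. This gives item 1. Item 2 follows from Lemma 3.1.

The pieces of any one depth have total weight at most $(1+\eta)^D\cdot4n<5n$. By (1), their values $z(U)$ sum to at most $5z$. The overlaps created from them weigh at most $5\eta n$. Summing over the D depths gives items 3 and 4. ∎

### 4.3 Directed Group Steiner Forest.

A *junction* is a subgraph J with a distinguished vertex p. It *serves* a pair $(s,t)$ if J contains a path from s to p and a path from p to t.

**Lemma 4.2.** *Let H be a $K_h$-minor-free digraph on n vertices that contains a path $P_i$ from $s_i$ to $t_i$, for each i. Then H contains junctions of total cost $O(h^2\log^4n)\,c(H)$ such that each pair $(s_i,t_i)$ is served by one of them.*

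*Proof.* If $c(H)=0$, use the paths themselves. Otherwise, let $z_v$ be the total cost of the arcs entering v, and let $w(v)=1+\lfloor nz_v/z\rfloor$. Build a hierarchy on H with $\Delta=\infty$, starting from $V(H)$ and deleting no vertices.

If $P_i$ lies in a piece and avoids its separator, then it lies in one of the two sides. So $P_i$ meets the separator of some piece U that contains it. That separator consists of at most $2N'$ paths of $H[U]$. Assign i to U and to one such path P that $P_i$ meets.

Now fix U and $P=(p_1,\dots,p_m)$. For $u\in U$, let $a(u)$ be the least j such that u reaches $p_j$ in $H[U]$. Let $b(u)$ be the greatest j such that $p_j$ reaches u in $H[U]$. Either value may be undefined. If $j\le m$ is an odd multiple of $2^\ell$, let $W_j$ be the open interval $(j-2^\ell,j+2^\ell)$. Let $J_j$ consist of the arcs of $H[U]$ whose head u satisfies
$$a(u)\in W_j,\quad\text{or}\quad b(u)\in W_j,\quad\text{or}\quad u=p_{j'}\text{ for some }j'\in W_j .$$
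For a fixed ℓ the intervals $W_j$ are disjoint. Hence
$$\sum_jc(J_j)\le3(\log_2n+1)\,z(U). \tag{2}$$

Consider a pair i assigned to U and P, and put $a=a(s_i)$ and $b=b(t_i)$. Since $P_i$ meets P, we have $a\le b$. Let $j\in[a,b]$ be divisible by the highest possible power of two. Then $[a,b]\subseteq W_j$.

Walk in $H[U]$ from $s_i$ to $p_a$, then along P to $p_b$, and then to $t_i$. Each vertex u of the first part reaches $p_a$ and is reachable from $s_i$, so $a(u)=a$. Likewise, $b(u)=b$ on the last part. The walk therefore lies in $J_j$, and it passes through $p_j$. So the junction $(J_j,p_j)$ serves the pair.

Summing (2) over all pieces and paths gives total cost at most
$$2N'\cdot3(\log_2n+1)\cdot5D\,c(H)=O(h^2\log^4n)\,c(H).\qquad∎$$

*Proof of Theorem 1.2.* For each vertex p, apply Theorem 1.1 with root p and $Q=V$, both to G and to its reverse. This gives trees $\hat T_p^+$ and $\hat T_p^-$, whose roots we identify. Let $\mathcal F$ be the disjoint union of the resulting n trees. Let $\hat S_i$ be the set of copies of $S_i$ in the trees $\hat T_p^-$, and let $\hat S_i'$ be the set of copies of $S_i'$ in the trees $\hat T_p^+$.

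A connection between $\hat S_i$ and $\hat S_i'$ in $\mathcal F$ consists of a root path in $\hat T_p^-$ and a root path in $\hat T_p^+$, for the same p. Its labels contain a walk from $S_i$ through p to $S_i'$. Thus any solution in $\mathcal F$ gives a solution in G of no greater cost.

Conversely, apply Lemma 4.2 to an optimal solution in G. For each junction $(J,p)$, apply completeness to J in both $\hat T_p^+$ and $\hat T_p^-$. This gives a solution in $\mathcal F$ of cost $O(h^4\log^6n)\cdot\mathrm{opt}$. Since $\mathcal F$ has $n^{O(1)}$ nodes, Theorem 2.2 finishes the proof. ∎

### 4.4 The flow relaxation.

The flow relaxation of DST minimizes $\sum_ec(e)x_e$ over capacities $x\ge0$ that support a unit flow from r to each terminal separately.

*Proof of Theorem 1.3.* Let x be feasible, with cost z. If $z=0$, the support of x is a solution of cost zero, so assume $z>0$. Let $K\subseteq V\setminus\{r\}$ be the set of terminals that are not yet connected. We connect three quarters of K at cost $O(h^2\log^4n)\,z$. Repeating this $O(\log k)$ times proves the theorem.

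Let $z_v$ be the sum of $c(e)x_e$ over the arcs e entering v. Set $w(v)=1+\lfloor nz_v/z\rfloor$, and add $\lceil n/|K|\rceil$ if $v\in K$. These weights satisfy (1).

We build a hierarchy in which each piece U carries a set F of reached vertices. We start with $U=V\setminus\{r\}$ and $F=\{r\}$. At a piece U, set $\Delta=2D\,z(U)$, restrict U to the set $U^\circ$ of Section 3.2, and separate it. Buy the forks of the separator Z and a cheapest (F,U)-path to each source. Pass $F\cup Z$ to both sides. By Lemma 4.1, the total cost is at most
$$3N'\cdot2D\cdot5Dz=O(h^2\log^4n)\,z .$$

Also by Lemma 4.1, at most $|K|/4$ terminals of K ever lie in an overlap. Let t be any other terminal of K, and suppose that t belongs to no separator. We show that, for every $i\le D$:

> t lies in a piece U of depth i, and x supports a flow of value at least $1-i/(2D)$ to t along (F,U)-paths.

This holds for $i=0$. Assume it holds for some $i<D$. Every arc of these paths has its head in U, so the flow costs at most $z(U)$. The paths of cost more than Δ therefore carry at most $1/(2D)$ units, and we drop them. Some paths remain, and apart from their first vertices they lie in $U^\circ$.

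Shorten each remaining path so that it starts at its last vertex in $F\cup Z$. The part after that vertex is a Δ-tree that avoids Z and contains t. So it lies in the unique side that contains t. This proves the statement for $i+1$.

For $i=D$, the statement contradicts item 1 of Lemma 4.1. Hence t belongs to a separator, and the bought arcs connect it to r. ∎

## 5 The dependence on the excluded minor

*Proof of Theorem 1.4.*

**The instance.** Take the nodes of a complete $p^2$-ary tree of depth L, each with weight zero. The root is r, and the leaves are the terminals. Index the children of each internal node by $\mathbb F_p^2$.

For each internal node x of depth i and each polynomial g over $\mathbb F_p$ of degree less than s, add a vertex $(x,g)$ of weight $p^{-i}$. Join it to x and to the p children of x with indices $(t,g(t))$, for $t\in\mathbb F_p$. There are no other edges.

The graph has at most $p^{2L+s}\le p^{3L}$ vertices. It has a tree decomposition whose bags consist of a node x, its children, and one vertex $(x,g)$. So its treewidth is at most $p^2+1$. We view it as a digraph, as in Section 1.

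**What a copy records.** Let $\hat T$ be a sparsifier of distortion at most $p/(2s)$. For each copy λ of a leaf, fix a path from r to that leaf within the labels above λ. For $0\le i<L$, this path enters the leaf's ancestor of depth $i+1$ from a vertex $(x,g)$, where x is the ancestor of depth i. We say that λ *records* $(x,g)$ at level i. We also fix an edge f of $\hat T$ above λ whose label contains an arc entering $(x,g)$.

**A random solution.** Choose a polynomial $g_x$ for each internal node x, independently and uniformly. Call r *active*. If x is active, call the p children adjacent to $(x,g_x)$ active too. There are $p^i$ active nodes of depth i, so an arborescence of cost L reaches all $p^L$ active leaves. By completeness, some subtree of $\hat T$ of cost at most $pL/(2s)$ contains a copy of each active leaf. Select one such copy per leaf.

Call a level of a copy *right* if the vertex $(x,g)$ recorded there has $g=g_x$, and *wrong* otherwise. Charge each wrong level of a selected copy to its triple $(f,x,g)$.

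Distinct polynomials of degree less than s agree on fewer than s points. So if x has depth i, the triple is charged at most $s\,p^{L-i-1}$ times. The triple also accounts for an arc of cost $p^{-i}$ in the label of f, and different triples account for different pairs of an edge and an arc. The total number of wrong levels is therefore at most
$$s\,p^{L-1}\cdot\frac{pL}{2s}=\frac{L\,p^L}{2}.$$
Hence, for every choice of the polynomials, some copy has at least $L/2$ right levels.

**Counting copies.** For a fixed copy, the levels are right independently, each with probability $p^{-s}$. It has at least $L/2$ right levels with probability at most $2^Lp^{-sL/2}$. By the union bound, the number of copies is at least
$$2^{-L}p^{sL/2}\ \ge\ p^{(s-2)L/2}\ \ge\ n^{(s-2)/6}.\qquad∎$$
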